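# MinSup Problems with Quasi-equilibrium Constraints and Stable Non-Hölder Rates of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lignola and Morgan approximate the value of a MinSup problem with quasi-equilibrium constraints by allowing a small tolerance in the constraints. We ask which rates of convergence are *stable*, that is, shared by an open set of data. We first consider single-valued fixed-point constraints, with Lipschitz data and the Lipschitz norm. If the leader and the follower have at least two variables each, the stable rates are exactly the nondecreasing functions that tend to zero no faster than linearly. If the follower has one variable, only the linear rate is stable. We then consider a quasi-variational inequality in $\mathbb R^3$ with affine data and a strongly monotone operator, whose constraint set is a translate of a fixed convex body. For a suitable body, the approximate values and the approximations of the viscosity solutions converge as slowly as we please. This holds for every Lipschitz-small perturbation of the affine data, even with one leader variable.

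## 1 Introduction

Let $H=[-4,4]^n$ and let $K\subseteq\mathbb R^m$ be closed and convex. A set-valued map $S$ from $H\times K$ to $K$ and a function $h:H\times K\times K\to\mathbb R$ determine, for each decision $x$ of a leader, the set of quasi-equilibria
$$\mathcal Q(x)=\{u\in K:\ u\in S(x,u),\ \ h(x,u,v)\le0\ \ \forall\,v\in S(x,u)\}.$$
A pessimistic leader with cost $f$ faces the problem
$$(MS)\qquad\text{minimize }\ F(x)=\sup_{u\in\mathcal Q(x)}f(x,u)\ \text{ over }H,$$
whose infimum $\omega$ need not be attained. Lignola and Morgan [7] replace $\mathcal Q$ by
$$\mathcal Q^\varepsilon(x)=\{u\in K:\ d(u,S(x,u))\le\varepsilon,\ \ h(x,u,v)\le\varepsilon\ \ \forall\,v\in S(x,u)\},$$
$$\mathcal T^\varepsilon(x)=\{u\in K:\ d(u,S(x,u))\le\varepsilon,\ \ h(x,u,v)\le\varepsilon|u-v|\ \ \forall\,v\in S(x,u)\},$$
or by their versions $\mathfrak S^\varepsilon$ and $\mathcal S^\varepsilon$ with strict inequalities (and $v\ne u$ in the latter). They prove that the four resulting MinSup values, denoted respectively by $\omega_\varepsilon,\mu_\varepsilon,\sigma_\varepsilon,\nu_\varepsilon$, tend to $\omega$ under general assumptions. Limits, as $\varepsilon\to0$, of minimizers of the problems with values $\sigma_\varepsilon$ are their $\mathfrak S$-*viscosity solutions*.

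No rate is given in [7]. A single slow example would say little, since a small change of the data might repair it. We therefore ask which rates survive all small perturbations.

Call *gauge* a nondecreasing function $\varphi:\,]0,\infty[\,\to\,]0,\infty[$ with $\varphi(0^+)=0$. We write $E(\varepsilon)\approx\varphi(\varepsilon)$ if, for some $C\ge1$,
$$C^{-1}\varphi(\varepsilon/C)\le E(\varepsilon)\le C\varphi(C\varepsilon)\qquad\text{for }0<\varepsilon\le1/C.\tag{1}$$
A gauge is a *stable rate* for a space of data if $\omega_\varepsilon-\omega\approx\varphi(\varepsilon)$ on a nonempty open subset of that space. The constant may depend on the datum.

In Section 3 we take $h=0$ and $S(x,u)=\{\Phi(x,u)\}$ on a cube $K$, and we perturb both $\Phi$ and $f$ in the Lipschitz norm. Corollary 3.1 shows that:

- for $n,m\ge2$, a gauge is a stable rate if and only if $\liminf_{\varepsilon\to0}\varphi(\varepsilon)/\varepsilon>0$;
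- for $m=1$, a gauge is a stable rate if and only if $\varphi(\varepsilon)\approx\varepsilon$.

Thus $\varepsilon^\alpha$, for every real $\alpha\in\,]0,1]$, and $1/\log\log(1/\varepsilon)$ are stable already for $n=m=2$.

In Section 4 we take $h(x,u,v)=\langle A(x,u),u-v\rangle$ and $S(x,u)=\Phi(x,u)+Z$, with $Z\subset\mathbb R^3$ a convex body. We exhibit one affine triple $(A,\Phi,f)$ and one ball around it with the following property. For every gauge $\varphi$ there is a body $Z$ such that, throughout the ball, all four errors are at least $\varphi(\varepsilon)$ for small $\varepsilon$. This holds for every $n\ge1$. The body itself is not perturbed.

Convergence results for other relaxations of pessimistic problems can be found in [1], [8], [9]. The usual route to a rate is an error bound: see [12] for an $O(\sqrt\varepsilon)$ estimate under quadratic growth and [10] for Hölder bounds with polynomial data. Very irregular value functions of smooth bilevel problems are constructed in [2], from specially chosen data. In nonlinear programming, degeneracy at the solution is generically absent [11]. On the other hand, multiple eigenvalues can persist at minimizers of the spectral abscissa [5], and so can the failure of lower level regularity at some leader decision [6]. We are not aware of a published classification of stable rates, or of a published example of persistent non-Hölder convergence.

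Two ideas are borrowed. Nesting bump functions to prescribe the range of a gradient goes back to [4]. A Cantor set that meets every nearly horizontal curve is the geometric core of the blenders of [3].

## 2 Preliminaries and auxiliary results

We write $|\cdot|$ for Euclidean norms, $e_k$ for coordinate vectors, and $\|g\|=\sup|g|+\operatorname{Lip}g$. The closed unit disc of $\mathbb R^2$ is $D$. For $x\in\mathbb R^n$ we put $\pi x=(x_1,x_2)$, with $x_2=0$ if $n=1$. The letter $C$ denotes constants that may change from line to line.

We shall construct a Lipschitz gradient field whose range covers a disc, except for holes of prescribed sizes. Each hole is cut out by a piece of the domain of comparable size. For this reason a Lipschitz-small perturbation can move a hole, but can neither close it nor enlarge it much.

A *bump* is a $C^\infty$ function on $\mathbb R^2$ supported in the interior of $D$. We say that $q$ is *linked to $q'$ in $U$ with radius $\kappa$* if, for some bump $\beta$, the field $q+\nabla\beta$ takes its values in $U$ and equals $q'$ on $\kappa D$.

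The function $s\beta((z-a)/s)$ has the same gradient values as $\beta$, so a bump can be transplanted into any disc. In particular, links with radii $\kappa$ and $\kappa'$ can be composed into a link with radius $\kappa\kappa'$.

**Proposition 2.1** *Let $U\subseteq\mathbb R^2$ be open and connected.*

*i) Any $q$ is linked to any $q'$, with radius $1/4$, in the closed disc $\overline B(q,|q'-q|)$.*

*ii) Any two points of $U$ are linked in $U$.*

*iii) If $q\in U$ and $Y\subset U$ is compact, there exist a bump $\beta$ and $\delta>0$ such that $q+\nabla\beta$ takes its values in $U$, and the equation $q+\nabla\beta(z)=g(z)$ is solvable in $D$ for every continuous $g$ that stays within $\delta$ of some point of $Y$.*

**Proof**
i) Take a smooth $\tau$ with $|\tau'|\le1$, $\tau(t)=t$ for $t\le1/4$ and $\tau(t)=0$ for $t\ge3/4$. The map $T(z)=\tau(|z|)z/|z|$ is smooth and 1-Lipschitz. The bump $\beta=\langle q'-q,T\rangle$ has the required properties.

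ii) Compose finitely many short links along a path in $U$.

iii) Link $q$ to a point $q'\in Y$. In the disc where the field equals $q'$, add a small multiple of a bump equal to $|z|^2/2$ near $0$. We obtain a field with values in $U$ which equals $q'+tz$ on some disc $\rho D$, with $t>0$. If $|g-q'|\le t\rho$, Brouwer's theorem applied to $z\mapsto(g(z)-q')/t$ gives a solution.

Now cover $Y$ by finitely many of the discs $B(q',t\rho/2)$, let $\delta$ be their smallest radius, and transplant the corresponding bumps into disjoint subdiscs of $D$. $\square$

Let $b=(0,5)$, $\ell_k=5+11\,(k\bmod11)$ for $k\in\mathbb Z$, and $0<\lambda\le10^{-4}$. We use the alphabet $I=I_-\cup I_+$, where
$$I_-=\{(-,k):|k|\lambda\le2\},\qquad I_+=\{(+,k):|k|\lambda\le3/2\},$$
and the points
$$p_{(\pm,k)}=\big(\pm(1+\lambda\ell_k),\ \lambda k\big).$$
They form two staggered columns, and
$$1\le|p_{i,1}|\le1.02,\qquad|p_i|\le2.3,\qquad|p_i-p_{i'}|\ge11\lambda\quad(i\ne i').\tag{2}$$

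**Proposition 2.2** *There exist $\lambda,\delta>0$, a bump $\beta$ and disjoint discs $D_i=a_i+\lambda D\subset D$, $i\in I$, such that $N_0=b+\nabla\beta$ satisfies:*

*i) $N_0=p_i+\lambda b$ on $D_i$;*

*ii) $|N_0|\le7$ and $|N_0-p_i|\ge4\lambda$ everywhere, for all $i$;*

*iii) if $|q|\le6$, $|q-p_i|\ge5\lambda$ for all $i$, and $g$ is continuous on $D$ with $|g-q|\le\delta$, then $N_0=g$ at some point of $D\setminus\bigcup_iD_i$.*

**Proof**
The set $U=B(0,7)\setminus\bigcup_i\overline B(p_i,4\lambda)$ is open and connected. We claim that, for small $\lambda$, the point $b$ is linked in $U$ to every $p_i+\lambda b$ with a radius $\kappa$ independent of $\lambda$.

Let $i=(\pm,k)$. Seven equal steps of length at most $1$ lead from $b$ to $(0,\lambda k)$, and an eighth step leads to $(\pm1,\lambda k)$. By Proposition 2.1 i), they give a link with radius $4^{-8}$ in $\{q:|q_1|\le1,\ |q|\le6\}\subset U$.

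For the last step, consider
$$U_\pm=\mathbb R^2\setminus\bigcup_{k\in\mathbb Z}\overline B\big((\pm\ell_k,k),4\big).$$
These sets are open, connected, independent of $\lambda$, and invariant under translation by $(0,11)$. Hence 22 fixed bumps suffice to link $(0,k)$ to $(\pm\ell_k,k)+b$ in $U_\pm$, for all $k$ and both signs.

Multiplied by $\lambda$, these bumps link $(\pm1,\lambda k)$ to $p_i+\lambda b$. The resulting fields take their values in $(\pm1,0)+\lambda U_\pm$, within $C\lambda$ of $(\pm1,\lambda k)$, and so in $U$ if $\lambda$ is small. This proves the claim.

Since $|I|\le8/\lambda$, the disc $D$ contains $|I|+1$ disjoint discs of radius $c\sqrt\lambda$, with $c>0$ absolute. Fix $\lambda$ so small that $c\kappa\sqrt\lambda\ge\lambda$. Transplant the links into $|I|$ of these discs; each then contains a disc $D_i$ as in i). Into the remaining disc transplant the bump of Proposition 2.1 iii), based at $b$, with $Y$ the set of points $q$ described in iii). $\square$

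These objects are fixed from now on, and we put
$$\eta_0=\min\{\delta,\lambda/10\},\qquad\Lambda_0=\operatorname{Lip}N_0.$$
For a finite word $w$ in the alphabet $I$, let $s_w=\lambda^{|w|}$. Starting from $a_\emptyset=p_\emptyset=0$, define
$$a_{wi}=a_w+s_wa_i,\qquad p_{wi}=p_w+s_wp_i,\qquad D_w=a_w+s_wD.$$
If $w'$ extends $w$, then $D_{w'}\subseteq D_w$ and $|p_{w'}-p_w|\le3s_w$.

Let $\varphi_0$ be a gauge with $\varphi_0(t)\ge t$. For $j\ge0$, let $L_j$ be the least integer such that
$$L_j>j\qquad\text{and}\qquad\varphi_0(\lambda^{L_j})\le\lambda^j.\tag{3}$$
A word has *order* $j$ if its first letter from $I_+$ is in position $j+1$. A *leaf* is a word of some order $j$ and of length $L_j$. A word is *inner* if it has no letter from $I_+$, or if it has order $j$ and length less than $L_j$. Proper prefixes of leaves are inner, and adding a letter to an inner word gives an inner word or a leaf. Define
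$$\psi(z)=\langle b,z\rangle+\sum_{w\text{ inner}}s_w^2\,\beta\Big(\frac{z-a_w}{s_w}\Big),\qquad N=\nabla\psi.$$

**Proposition 2.3** *The function $\psi$ is $C^1$. The field $N$ is $\Lambda_0$-Lipschitz and equals $b$ for $|z|\ge1$. Moreover:*

*i) if $w$ is inner, $N(z)=p_w+s_wN_0((z-a_w)/s_w)$ on $D_w\setminus\bigcup_iD_{wi}$;*

*ii) if $w$ is a leaf, $N=p_w+s_wb$ on $D_w$;*

*iii) in both cases, $|N-p_w|\le7s_w$ on $D_w$.*

**Proof**
Terms with words of equal length have disjoint supports, so the series converges in $C^1$. Let $N^k$ be the field obtained from the words of length less than $k$, and let $w$ be a leaf or an inner word of length $k$. By induction and Proposition 2.2 i), $N^k=p_w+s_wb$ on $D_w$. If $w$ is inner, it follows that $N^{k+1}(z)=p_w+s_wN_0((z-a_w)/s_w)$ on $D_w$. This gives i) and ii).

Each step changes the field only where it was constant, so all the $N^k$ have derivative bounded by $\Lambda_0$. Finally, iii) follows from $|N_0|\le7$ and the inclusions $\overline B(p_{wi},7s_{wi})\subset\overline B(p_w,7s_w)$. $\square$

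**Proposition 2.4** *Let $g:D\to\mathbb R^2$ be $\eta_0$-Lipschitz and put $\xi_w=(g(a_w)-p_w)/s_w$.*

*i) If $|\xi_w|\le1$ for a leaf $w$, then $|N-g|\ge s_w$ on $D$.*

*ii) If $|g(0)|\le6$ and $N-g$ has no zero in $D$, there is a leaf $w$ with $|\xi_w|\le6$ and $\min_D|N-g|\le11s_w$.*

**Proof**
i) Fix $z\in D$ and let $R=|N(z)-p_w|$. We show that
$$R\ge4s_w\qquad\text{and}\qquad R\ge\tfrac\lambda2|z-a_w|.\tag{4}$$
This is clear if $z\in D_w$, where $R=5s_w$. Otherwise, let $v$ be the longest prefix of $w$ with $z\in D_v$, and let $vi$ be the next prefix. Then
$$|N(z)-p_{vi}|\ge4s_{vi}.$$
Indeed, this follows from Proposition 2.2 ii) if $z$ lies in no $D_{vi'}$, and from (2) and Proposition 2.3 iii) if it lies in one of them.

If $w=vi$, we get $R\ge4s_{vi}$. If $w$ is longer, we get $R\ge s_{vi}\ge4s_w$. Since $|z-a_w|\le2s_v$, (4) holds in both cases. Hence
$$|g(z)-p_w|\le s_w+\eta_0|z-a_w|\le R/2,$$
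and $|N(z)-g(z)|\ge R/2\ge s_w$.

ii) Let $v$ be an inner word with $|\xi_v|\le6$; the empty word is one. The map $\zeta\mapsto(g(a_v+s_v\zeta)-p_v)/s_v$ stays within $\eta_0$ of $\xi_v$ on $D$. Since $N-g$ has no zero, Propositions 2.2 iii) and 2.3 i) give a letter $i$ with $|\xi_v-p_i|<5\lambda$. Then $|\xi_{vi}|\le5+\eta_0/\lambda\le6$.

We repeat this step. Every word $v$ so obtained satisfies $|N(a_v)-g(a_v)|\le13s_v$, while $\min_D|N-g|>0$. Thus the process stops at a leaf $w$, where $|N(a_w)-g(a_w)|\le5s_w+6s_w$. $\square$

The next proposition describes a leader who must choose a hole. Cheap holes are small, and there is always a cheaper one.

**Proposition 2.5** *Assume that $e:H\times D\to\mathbb R^2$ and $J:H\to\mathbb R$ satisfy $\|e\|\le\eta_0$ and $\|J-x_1\|\le1/4$. Put*
$$r(x)=\min_{z\in D}|N(z)-\pi x-e(x,z)|,\qquad\theta=\inf\{J(x):r(x)>0\}.$$

*i) There is $x\in H$ with $r(x)\ge\lambda^{L_0}$.*

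*ii) If $r(x)>0$, then $J(x)\ge\theta+\varphi_0(r(x)/11)$.*

*iii) If $n\ge2$, $\rho>0$ and $\varphi_0(\rho/\lambda)\le1$, there is $x\in H$ with $r(x)\ge\rho$ and $J(x)\le\theta+13\lambda^{-1}\varphi_0(\rho/\lambda)$.*

**Proof**
Extend $e$ to $\mathbb R^n\times D$ by projecting $x$ onto $H$, and let
$$\xi_w(x)=\big(\pi x+e(x,a_w)-p_w\big)/s_w.$$
Suppose that $|\xi_v(x)|\le2$ and that a letter $i$ satisfies $|p_{i,2}-\xi_{v,2}(x)|\le\lambda/2$. Then
$$x'=x+s_v\big(p_{i,1}-\xi_{v,1}(x)\big)e_1\tag{5}$$
satisfies $|x'-x|\le4s_v$ and $|\xi_{vi}(x')|\le\frac12+5\eta_0/\lambda\le1$. Such a letter exists in $I_+$ if $|\xi_{v,2}(x)|\le1$, and in $I_-$ if $|\xi_{v,2}(x)|\le1.9$. Repeating (5) with letters from $I_+$ proves the following statement.

$(*)$ If $v$ is inner and $|\xi_v(x)|\le1$, then changing $x_1$ by at most $5s_v$ gives a point $x''$ with $|\xi_w(x'')|\le1$ for some leaf $w$. If $v$ has no letter from $I_+$, this leaf has order $|v|$.

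In $(*)$ we have $|\pi x''|\le3+\lambda+\eta_0<4$. The coordinates $x_3,\dots,x_n$ will never be changed, so $x''\in H$. By Proposition 2.4 i), $r(x'')\ge s_w$.

i) Apply $(*)$ to $x=0$ and the empty word.

ii) Since $|\pi x|+\eta_0\le6$, Proposition 2.4 ii) gives a leaf $w$ with $|\xi_w(x)|\le6$ and $r(x)\le11s_w$. Let $j$ be its order, $v$ its prefix of length $j$, and $i\in I_+$ the next letter. Then
$$|\xi_v(x)-p_i|\le\eta_0+6\lambda+3\lambda\le10\lambda,$$
so $|\xi_v(x)|\le1.9$ and $\xi_{v,1}(x)\ge0.9$.

Apply (5) with a letter from $I_-$, and then $(*)$. We obtain $x''=x-te_1\in H$ with $t\ge1.8\lambda^j$ and $r(x'')>0$. Therefore
$$J(x)\ge J(x'')+\tfrac34t\ge\theta+\lambda^j.\tag{6}$$
By (3), $\lambda^j\ge\varphi_0(s_w)\ge\varphi_0(r(x)/11)$.

iii) Let $j$ be the largest integer with $\lambda^j\ge\varphi_0(\rho/\lambda)$. The integer $L$ with $\rho\le\lambda^L<\rho/\lambda$ satisfies both conditions in (3), because $\varphi_0(t)\ge t$. Thus $\lambda^{L_j}\ge\rho$.

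Choose $x$ with $r(x)>0$ and $J(x)<\theta+\lambda^j$. By (6), the leaf associated with $x$ has order greater than $j$. Its prefix $v$ of length $j$ therefore has no letter from $I_+$, and $|\xi_v(x)|\le\eta_0+6\lambda+3\le4$.

Subtract $s_v\xi_v(x)$ from the first two coordinates of $x$. The new point $x'$ satisfies $|\xi_v(x')|\le4\eta_0\le1$. Now $(*)$ gives $x''\in H$ with $r(x'')\ge\lambda^{L_j}\ge\rho$ and $|x''-x|\le9\lambda^j$. Hence $J(x'')\le\theta+13\lambda^j$. By the choice of $j$, $\lambda^j<\lambda^{-1}\varphi_0(\rho/\lambda)$. $\square$

## 3 Stable rates of convergence of the approximate values

In this section $K=[-20,20]^m$, $h=0$ and $S(x,u)=\{\Phi(x,u)\}$. Let $\mathcal L$ be the set of Lipschitz pairs $(\Phi,f)$ on $H\times K$ with $\Phi(H\times K)\subset\operatorname{int}K$. It is open in the Banach space with norm $\|\Phi\|+\|f\|$. We have
$$\mathcal Q^\varepsilon(x)=\{u\in K:|u-\Phi(x,u)|\le\varepsilon\},\qquad\omega_{\varepsilon/2}\le\sigma_\varepsilon=\nu_\varepsilon\le\mu_\varepsilon=\omega_\varepsilon,$$
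so the four approximate values have the same rates. By Brouwer's theorem $\mathcal Q(x)\ne\emptyset$, and by compactness $\omega_\varepsilon\to\omega$.

**Proposition 3.1** *Let $n\ge1$, $m\ge2$ and let $\varphi$ be a gauge. There is an open ball in $\mathcal L$ on which $(MS)$ has no solution and, for all small $\varepsilon$,*
$$\sigma_\varepsilon-\omega\ge\varphi(\varepsilon).$$
*If moreover $n\ge2$ and $\liminf_{\varepsilon\to0}\varphi(\varepsilon)/\varepsilon>0$, then $\omega_\varepsilon-\omega\approx\varphi(\varepsilon)$ on this ball.*

**Proof**
Construct $N$ from $\varphi_0(t)=\max\{\varphi(11t),t\}$. Write $u=(z,y)\in\mathbb R^2\times\mathbb R^{m-2}$ and let $z_*=(5,0)$. Using cut-off functions, choose a Lipschitz map $P(x,z)$ with $|P|\le15$ such that
$$P=z-N(z)+\pi x\ \text{ if }|z|\le2,\qquad P=z_*\ \text{ if }|z-z_*|\le2.$$
Choose also a Lipschitz function $f^0(x,z)$ equal to $15$ for $z\in D$, to $x_1$ for $z\in z_*+D$, and to $-15$ outside the two discs of radius $2$ above. Put $\Phi^0=(P,0)$, and let $(\Phi,f)$ be within a small distance $\eta$ of $(\Phi^0,f^0)$.

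By the contraction principle, the last $m-2$ equations of $u=\Phi(x,u)$ have a unique solution $y=W(x,z)$, and $\|W\|\le C\eta$. At the point $(z,W(x,z))$, the first two components of $u-\Phi(x,u)$ are
$$G(x,z)=z-P(x,z)-e(x,z),\qquad\|e\|\le C\eta\le\eta_0.$$
Conversely, every $(z,y)\in\mathcal Q^\varepsilon(x)$ satisfies $|y-W(x,z)|\le2\varepsilon$ and $|G(x,z)|\le2\varepsilon$. We distinguish four regions.

- On $D$ we have $G=N-\pi x-e$ and $f\ge14$.
- For $1\le|z|\le2$ we have $|G|\ge1/2$, since $N=b$ and $x_2\le4$.
- For $|z-z_*|\le2$, the map $G(x,\cdot)$ has a unique zero $z(x)$, with $\|z(\cdot)-z_*\|\le C\eta$ and $|z-z(x)|\le2|G(x,z)|$. The cost $J(x)$ of this equilibrium satisfies $\|J-x_1\|\le C\eta\le1/4$.
- Elsewhere $f\le-14<J(x)$.

Let $r$ and $\theta$ be as in Proposition 2.5. Then $F(x)=J(x)<5$ if $r(x)>0$, and $F(x)\ge14$ if $r(x)=0$. Thus $\omega=\theta$, and this infimum is not attained, by Proposition 2.5 ii).

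If $r(x)<\varepsilon$, the set $\mathfrak S^\varepsilon(x)$ contains a point of cost at least $14$. If $r(x)\ge\varepsilon$, it contains a point of cost $J(x)\ge\omega+\varphi(\varepsilon)$. This proves the lower bound.

If $r(x)\ge3\varepsilon$, every point of $\mathcal Q^\varepsilon(x)$ costs at most $J(x)+C\varepsilon$. For $n\ge2$, Proposition 2.5 iii) then gives $\omega_\varepsilon-\omega\le C\varphi_0(C\varepsilon)$. Under the additional assumption on $\varphi$, this is at most $C\varphi(C\varepsilon)$. $\square$

We turn to necessary conditions.

**Proposition 3.2** *Let $\varphi$ be a stable rate for $\mathcal L$, with any $n,m\ge1$. Then:*

*i) there is an open ball in $\mathcal L$ on which $E(\varepsilon)=\omega_\varepsilon-\omega$ satisfies (1) with a single constant;*

*ii) $\liminf_{\varepsilon\to0}\varphi(\varepsilon)/\varepsilon>0$.*

**Proof**
Put $\omega_0=\omega$. If $\sup|\Phi-\Phi'|\le\tau$, the definitions give, for $\varepsilon\ge0$,
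$$\omega_\varepsilon(\Phi',f')\le\omega_{\varepsilon+\tau}(\Phi,f)+\sup|f-f'|.\tag{7}$$

i) By Baire's theorem, there is an integer $C$ such that the data satisfying (1) with this constant are dense in some ball. Let $\mathbf d$ belong to the ball, and let $\mathbf d_k$ be such data at distance less than $\tau_k\to0$ from $\mathbf d$. By (7),
$$\omega(\mathbf d_k)\le\omega_{\tau_k}(\mathbf d)+\tau_k,\qquad\omega(\mathbf d)\le\omega(\mathbf d_k)+C\varphi(C\tau_k)+\tau_k.$$
Hence $\omega(\mathbf d_k)\to\omega(\mathbf d)$. For large $k$ we also have
$$\omega_{\varepsilon/2}(\mathbf d_k)-\tau_k\le\omega_\varepsilon(\mathbf d)\le\omega_{2\varepsilon}(\mathbf d_k)+\tau_k.$$
So $\mathbf d$ satisfies (1) with constant $2C$.

ii) Let $(\Phi,f)$ be the centre of this ball. Put
$$\Phi'=\Phi+\varepsilon e_1,\qquad f'=f+t\,(u_1-\Phi_1),$$
where $t>0$ is small and fixed. The function $f'$ equals $f$ at the fixed points of $\Phi$, and $f+t\varepsilon$ at those of $\Phi'$. For small $\varepsilon$, (7) and i) give
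$$t\varepsilon=\big[\omega(\Phi',f')-\omega(\Phi,f')\big]+\big[\omega(\Phi,f)-\omega(\Phi',f)\big]\le2C\varphi(C\varepsilon).\qquad\square$$

**Proposition 3.3** *Let $m=1$ and $(\Phi,f)\in\mathcal L$. There is a constant $C_0$ such that, for every sufficiently small $\eta>0$ and every $\varepsilon>0$, some $(\Phi',f)\in\mathcal L$ satisfies*
$$\|\Phi'-\Phi\|\le C_0\eta,\qquad\omega_\varepsilon(\Phi',f)-\omega(\Phi',f)\le4\varepsilon/\eta.$$

**Proof**
Let $G=u-\Phi$, $M=\operatorname{Lip}f$ and $\eta\le1$. Call a triple $(x,t,\varsigma)$ *admissible* if $t\ge\min f$, $\varsigma$ is a locally constant function with values $\pm1$ on $O=\{u\in K:f(x,u)>t\}$, and
$$\varsigma(u)G(x,u)+\eta\big(f(x,u)-t\big)\ge0\qquad\forall\,u\in O.$$
Such triples exist, for instance with $t=\max f$. Let $T$ be the infimum of $t$ over all of them, and fix one with $t<T+\varepsilon$. Define
$$\varrho(x',u)=\big(f(x,u)-t-M|x'-x|\big)^+,\qquad\chi=\varsigma\cdot\big(\eta\varrho+\min\{\eta\varrho,2\varepsilon\}\big),$$
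with $\chi=0$ for $u\notin O$.

The function $|\chi|$ is $4M\eta$-Lipschitz and bounded by $2\eta(\max f-\min f)$. A segment joining two points where $\chi$ has opposite signs contains a point with $u\notin O$, where $\chi$ vanishes. Hence $\|\chi\|\le C_0\eta$. Put $\Phi'=\Phi-\chi$ and $G'=G+\chi$. For small $\eta$ we have $(\Phi',f)\in\mathcal L$.

If $f(x,u)>t+2\varepsilon/\eta$, then $\varsigma(u)G'(x,u)\ge2\varepsilon$. Therefore
$$\omega_\varepsilon(\Phi',f)\le t+2\varepsilon/\eta.$$

It remains to prove that $\omega(\Phi',f)\ge t-2\varepsilon/\eta$. Otherwise, there is $x'$ with
$$t':=\max\{f(x',u):G'(x',u)=0\}<t-2\varepsilon/\eta.$$
On $O'=\{u:f(x',u)>t'\}$, the sign $\varsigma'$ of $G'(x',\cdot)$ is locally constant. Since $\varrho(x',u)\le(f(x',u)-t)^+$, we have $|\chi(x',u)|\le\eta(f(x',u)-t')$ on $O'$. As $\varsigma'G\ge-|\chi|$ there, the triple $(x',t',\varsigma')$ is admissible. But $t'<T$, a contradiction. $\square$

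**Corollary 3.1** *Let $\varphi$ be a gauge.*

*i) If $n,m\ge2$, then $\varphi$ is a stable rate for $\mathcal L$ if and only if $\liminf_{\varepsilon\to0}\varphi(\varepsilon)/\varepsilon>0$.*

*ii) If $m=1$, then $\varphi$ is a stable rate for $\mathcal L$ if and only if $\varphi(\varepsilon)\approx\varepsilon$.*

**Proof**
Part i) follows from Propositions 3.1 and 3.2.

For ii), suppose that $\varphi$ is stable. Apply Proposition 3.3 at the centre of the ball of Proposition 3.2 i), with $C_0\eta$ smaller than its radius. We get $C^{-1}\varphi(\varepsilon/C)\le4\varepsilon/\eta$ for small $\varepsilon$. The opposite estimate is Proposition 3.2 ii).

Conversely, for data close to $\Phi=0$, $f=u$, there is a unique fixed point $u(x)$, and
$$\overline B(u(x),\varepsilon/2)\subseteq\mathcal Q^\varepsilon(x)\subseteq\overline B(u(x),2\varepsilon).$$
Thus $\varepsilon/4\le\omega_\varepsilon-\omega\le4\varepsilon$ for all these data and small $\varepsilon$. $\square$

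## 4 Viscosity solutions of problems with affine data

Since $N$ is a gradient, it can be stored in the boundary of a convex body, and the other data can then be affine. In this section $K=\mathbb R^3$ and
$$h(x,u,v)=\langle A(x,u),u-v\rangle,\qquad S(x,u)=\Phi(x,u)+Z.$$
Write $u=(u',u_3)\in\mathbb R^2\times\mathbb R$ and put $\Lambda=\Lambda_0+1$. For $0<\kappa<1$, consider
$$A^0(x,u)=(\Lambda u'-\pi x,\ 1+\kappa u_3),\qquad\Phi^0(x,u)=(2u',0),\qquad f^0(x,u)=x_1-u_2+20.$$
We allow all perturbations such that, on $H\times\mathbb R^3$,
$$\|A-A^0\|+\|\Phi-\Phi^0\|+\|f-f^0\|<\eta.\tag{8}$$
If $\eta\le\kappa/2$, every such $A(x,\cdot)$ is strongly monotone.

**Proposition 4.1** *Let $n\ge1$. There exist $\kappa>0$ and $0<\eta\le\kappa/2$ with the following property. For every gauge $\varphi$ there are a convex body $Z\subset\mathbb R^3$ and $\varepsilon_0>0$ such that, for all data satisfying (8):*

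*i) $\mathcal Q(x)\ne\emptyset$ for every $x\in H$, and $(MS)$ has no solution;*

*ii) each value $v_\varepsilon\in\{\omega_\varepsilon,\mu_\varepsilon,\sigma_\varepsilon,\nu_\varepsilon\}$ tends to $\omega$, and*
$$v_\varepsilon-\omega\ge\varphi(\varepsilon)\qquad\text{for }0<\varepsilon\le\varepsilon_0;$$

*iii) if $n\ge2$ and $\liminf_{\varepsilon\to0}\varphi(\varepsilon)/\sqrt\varepsilon>0$, then $v_\varepsilon-\omega\approx\varphi(\varepsilon)$.*

**Proof**
*The body.* Construct $\psi$ from $\varphi_0(t)=\max\{\varphi(484t^2),t\}$, and put $\Psi(z)=\psi(z)+\Lambda|z|^2/2$. By Proposition 2.3, the remainder
$$R(\zeta,z)=\Psi(\zeta)-\Psi(z)-\langle\nabla\Psi(z),\zeta-z\rangle$$
satisfies
$$\tfrac12|\zeta-z|^2\le R(\zeta,z)\le\Lambda|\zeta-z|^2.\tag{9}$$
The rhombus $\Delta=\{z:10|z_1|+|z_2|\le20\}$ contains $\frac32D$, and its lowest vertex is $z_*=(0,-20)$. The norm $\|\Psi\|$ on $\Delta$ is less than a constant $M$ independent of $\varphi$. Define
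$$Z=\{(z,t):z\in\Delta,\ \Psi(z)\le t\le M\},\qquad\gamma(z)=(z,\Psi(z)).$$
By (9), $Z$ is a convex body.

*Reduction to the plane.* By the contraction principle, the equation $y=u-\Phi(x,u)$ has a unique solution $u=U(x,y)$, and $\|U-(-y',y_3)\|\le C\eta$. We use $y$ as the follower's variable and write $\hat A,\hat f$ for $A,f$ in this variable. Up to errors of norm at most $C\eta$,
$$\hat A(x,y)=(-\Lambda y'-\pi x,\ 1+\kappa y_3),\qquad\hat f(x,y)=x_1+y_2+20.$$
Moreover, $d(u,S(x,u))=d(y,Z)$. The differences $u-v$ with $v\in S(x,u)$ are exactly the differences $y-\tilde y$ with $\tilde y\in Z$.

For small $\kappa$ and $\eta$ we have $1/2\le\hat A_3\le2$ within distance $1$ of $Z$. For $z\in\Delta$ put
$$V(x,z)=\nabla\Psi(z)+\frac{\hat A'(x,\gamma(z))}{\hat A_3(x,\gamma(z))}=N(z)-\pi x-e(x,z),$$
where the second equality defines $e$. Let $J(x)=\hat f(x,\gamma(z_*))$. Then $\|e\|\le C(\kappa+\eta)$ on $H\times\Delta$ and $\|J-x_1\|\le C\eta$, with $C$ independent of $\varphi$. We fix $\kappa$ and $\eta$ so small that $\|e\|\le\eta_0$ and the error in $\hat f$ has norm at most $1/4$. Proposition 2.5 then applies; let $r$ and $\theta$ be as there.

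Every $\tilde y\in Z$ has the form $\gamma(\zeta)+te_3$ with $\zeta\in\Delta$ and $t\ge0$. Direct substitution gives
$$\langle\hat A(x,\gamma(z)),\gamma(z)-\tilde y\rangle=\hat A_3\,\big[\langle V(x,z),z-\zeta\rangle-R(\zeta,z)-t\big].\tag{10}$$
For $z\in\Delta\setminus D$ we have $V=b-\pi x-e$. Since $5-x_2\ge1$, $|x_1|\le4$ and $|\zeta_1|\le(\zeta_2+20)/10$ on $\Delta$, it follows that
$$\langle V(x,z),\zeta-z_*\rangle\ge\tfrac12|\zeta-z_*|\qquad\forall\,z\in\Delta\setminus D,\ \zeta\in\Delta.\tag{11}$$
By (10) and (11), $\gamma(z_*)$ is an equilibrium for every $x$, with cost $J(x)<5$. If $r(x)=0$, (10) also gives an equilibrium $\gamma(z)$ with $z\in D$, and its cost is at least $14$.

*The approximate equilibria.* Let $F_\varepsilon(x)$ be the supremum of $f(x,\cdot)$ over any one of the four approximate solution sets. We claim that, for small $\varepsilon$ and some constant $C_1$,
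$$r(x)\le\sqrt\varepsilon/2\ \Longrightarrow\ F_\varepsilon(x)\ge14,\tag{12}$$
$$r(x)\ge C_1\sqrt\varepsilon\ \Longrightarrow\ F_\varepsilon(x)\le J(x)+C\varepsilon.\tag{13}$$

To prove (12), choose $z\in D$ with $|V(x,z)|\le\sqrt\varepsilon/2$ and let $y=\gamma(z)-\frac\varepsilon2e_3$. Then $d(y,Z)<\varepsilon$, and
$$\hat A(x,y)=\alpha\,(V_1-\nabla\Psi(z),\,1)$$
with $\alpha>0$ and $|V_1-V(x,z)|\le C\varepsilon$. The computation leading to (10), together with (9), gives for all $\tilde y\in Z$
$$\langle\hat A(x,y),y-\tilde y\rangle\le\alpha\Big[\langle V_1,z-\zeta\rangle-\tfrac12|z-\zeta|^2-\tfrac\varepsilon2\Big]\le\tfrac\alpha2\big(|V_1|^2-\varepsilon\big)<0.$$
So $y$ is an approximate solution in all four senses, and its cost is at least $14$.

Since $Z$ is bounded, all four sets lie in $\mathcal Q^{C\varepsilon}(x)$. It therefore suffices to prove (13) for $\mathcal Q^\varepsilon$. The function
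$$\Gamma(y)=\max_{\tilde y\in Z}\langle\hat A(x,y),y-\tilde y\rangle$$
is Lipschitz near $Z$, uniformly in $x$ and in the data. Suppose that $d(y,Z)\le\varepsilon$ and $\Gamma(y)\le\varepsilon$, and let $\gamma(z)+te_3$ be the projection of $y$ onto $Z$. Testing with $\tilde y=\gamma(z)$ gives
$$t/2\le\Gamma(\gamma(z)+te_3)\le C\varepsilon.$$
Hence $|y-\gamma(z)|\le C\varepsilon$ and $\Gamma(\gamma(z))\le C\varepsilon$. By (9) and (10),
$$\langle V(x,z),z-\zeta\rangle\le C\varepsilon+\Lambda|z-\zeta|^2\qquad\forall\,\zeta\in\Delta.\tag{14}$$

If $z\in D$, taking $|\zeta-z|=\sqrt\varepsilon$ in (14) gives $|V(x,z)|\le C\sqrt\varepsilon$. This is excluded when $C_1$ is large.

If $z\notin D$, take $\zeta$ on the segment from $z$ to $z_*$, at distance $\tau=\min\{|z-z_*|,1/(4\Lambda)\}$ from $z$. Then (11) and (14) give $\tau/2\le C\varepsilon+\tau/4$. For small $\varepsilon$ this forces $|z-z_*|\le C\varepsilon$, which proves (13).

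*Conclusion.* Since $J\le F\le F_\varepsilon$, (13) shows that $F(x)=J(x)$ and $F_\varepsilon(x)\to J(x)$ whenever $r(x)>0$. Hence $\omega=\theta$ and $v_\varepsilon\to\omega$. By Proposition 2.5 ii), $\omega$ is not attained, and
$$r(x)>\sqrt\varepsilon/2\ \Longrightarrow\ F_\varepsilon(x)\ge J(x)\ge\omega+\varphi_0(\sqrt\varepsilon/22)\ge\omega+\varphi(\varepsilon).\tag{15}$$
Together with (12), this proves ii).

Finally, for $n\ge2$, (13) and Proposition 2.5 iii) with $\rho=C_1\sqrt\varepsilon$ give
$$v_\varepsilon-\omega\le C\max\{\varphi(C\varepsilon),\sqrt\varepsilon\},$$
and iii) follows. $\square$

**Corollary 4.1** *For the data and the body of Proposition 4.1, the value $\sigma_\varepsilon$ is attained and $\mathfrak S$-viscosity solutions exist. For all small $\varepsilon$, every minimizer $x_\varepsilon$ for $\sigma_\varepsilon$ and every $\mathfrak S$-viscosity solution $\tilde x$ satisfy*
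$$|x_\varepsilon-\tilde x|\ge\varphi(\varepsilon)/2.$$

**Proof**
Since $Z$ is compact and the data are continuous, $\mathfrak S^\varepsilon$ has an open graph. The corresponding function $F_\varepsilon$ is therefore lower semicontinuous and has a minimizer on $H$. As $H$ is compact and $\sigma_\varepsilon\to\omega$, viscosity solutions exist.

For small $\varepsilon$ we have $\sigma_\varepsilon<14$, so (12) and (15) give
$$\omega+\varphi(\varepsilon)\le J(x_\varepsilon)\le\sigma_\varepsilon.$$
Consequently $J(\tilde x)=\omega$ for every viscosity solution $\tilde x$. The estimate follows because $\operatorname{Lip}J\le2$. $\square$

**Remark 4.1** The dependence of $S$ on $u$ is essential. Suppose that $\Phi$ depends only on $x$ and that $A(x,\cdot)$ is uniformly strongly monotone. Adding the inequalities satisfied by the unique solution $u(x)$ and by a point $u\in\mathcal Q^\varepsilon(x)$ gives $|u-u(x)|^2\le C\varepsilon$. For Lipschitz data, all four errors are then $O(\sqrt\varepsilon)$, whatever the body $Z$.

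**Remark 4.2** For $n\ge2$, the slow convergence in Proposition 4.1 affects every regularization that protects the leader against errors in the decision itself. Indeed, suppose that $\mathfrak D^\varepsilon(x)\supseteq\mathcal Q(x')$ whenever $|x'-x|<\varepsilon$.

If $0<r(x)<\varepsilon/2$, let $z$ attain the minimum defining $r(x)$. The contraction principle gives $x'$ with $\pi x'+e(x',z)=N(z)$ and $|x'-x|\le2r(x)$. For small $\varepsilon$ this point lies in $H$, because $|\pi x|\le3.1$ by Proposition 2.4 ii).

Hence $\mathfrak D^\varepsilon(x)$ contains a point of cost at least $13$ whenever $r(x)<\varepsilon/2$. By Proposition 2.5 ii), the MinSup value for $\mathfrak D^\varepsilon$ exceeds $\omega$ by at least $\varphi(\varepsilon^2)$ for small $\varepsilon$.

**Remark 4.3** If the data and the body are semialgebraic, the errors are semialgebraic functions of $\varepsilon$. When they tend to zero, they are then $O(\varepsilon^\alpha)$ for some $\alpha>0$. Thus, for a non-Hölder gauge, the ball of Proposition 3.1 contains no polynomial datum, and the body of Proposition 4.1 cannot be replaced by an approximating polytope.

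## 5 Conclusions

The convergence proved in [7] can be arbitrarily slow on whole open sets of Lipschitz data, in fixed small dimensions. For single-valued Lipschitz constraint maps, we determined all stable rates when $n,m\ge2$ and when $m=1$. For constraint sets obtained by translating a suitable fixed convex body in $\mathbb R^3$, arbitrarily slow convergence persists around affine data. It affects both the values and the approximations of the viscosity solutions.

The classification leaves one case open. For $n=1$ and $m\ge2$, Proposition 3.1 gives arbitrarily slow convergence on an open set, but no matching upper bound. We do not know whether a nonlinear gauge can be a stable rate, in the two-sided sense of (1), in that case.
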